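# The Min-up/Min-down Unit Commitment polytope: a complete description for slow units of equal capacity, and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *Min-up/min-down Unit Commitment Problem* (MUCP), $n$ production units with minimum up and down times must jointly cover a demand over $T$ periods. Rajan and Takriti (2005) described its polytope for a single unit. Call a unit *slow* if its minimum times allow only one switch during the horizon, and *fast* if both are equal to one. For any $n$, $T$ and demand, we completely describe the polytope of slow units of equal capacity. Fast units of the same capacity can be added if the polytope is replaced by its dominant in their start-up variables. A single new class, the *parity inequalities*, is needed. It comes from a non-bipartite matching structure, can be separated in polynomial time, and provides valid cuts for arbitrary MUCP instances. For slow units of equal capacity, any $n-1$ of which cover the demand, we characterize all nontrivial facets and show that extended formulations may need exponential size. We also prove that the tractable case cannot be enlarged by any other unit type. With nonnegative costs depending on the unit and the period, every set of types that does not consist of slow and fast types of one capacity gives a strongly NP-hard problem.

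**Keywords** Unit Commitment Problem (UCP) · Min-up/min-down · Polytope · Facet · Matching · Dichotomy

## 1 Introduction

A set $\mathcal N$ of $n$ production units has to cover a demand $D_t$ at each period of a horizon $\mathcal T=\{1,\dots,T\}$, where $T\ge2$. Unit $i$ can supply up to its capacity $P^i$ when it is up, and nothing when it is down. A *switch* is a start-up or a shut-down. After a start-up, the next switch of unit $i$ comes at least $L^i$ periods later. After a shut-down, it comes at least $\ell^i$ periods later. We may assume $L^i,\ell^i\le T-1$ and $0\le D_t\le\sum_iP^i$. A *schedule* is an up/down sequence obeying these rules. A *plan* gives a schedule to each unit so that the demand is covered. The Min-up/min-down Unit Commitment Problem (MUCP) asks for a cheapest plan.

The MUCP underlies the daily scheduling of thermal power plants. It is strongly NP-hard, remains NP-hard with unit capacities, and is polynomial for fixed $n$ (Bendotti et al (2019)). Units that are identical, costs included, can be aggregated (Knueven et al (2018)). With equal capacities and no minimum times, the problem is a minimum-cost flow problem, as Albers (2019) shows in the setting of data centers.

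Let $x^i_t$ indicate that unit $i$ is up at time $t$, and let $u^i_t$, $t\ge2$, indicate that it starts up at time $t$. We write $w^i_t=u^i_t-x^i_t+x^i_{t-1}$ for the shut-down indicator. Plans are the binary solutions of

$$\sum_{t'=t-L^i+1}^{t}u^i_{t'}\le x^i_t\qquad \forall i\in\mathcal N,\ \forall t\in\{L^i+1,\dots,T\}\tag{1}$$

$$\sum_{t'=t-\ell^i+1}^{t}u^i_{t'}\le 1-x^i_{t-\ell^i}\qquad \forall i\in\mathcal N,\ \forall t\in\{\ell^i+1,\dots,T\}\tag{2}$$

$$u^i_t\ge0,\quad w^i_t\ge0\qquad \forall i\in\mathcal N,\ \forall t\in\{2,\dots,T\}\tag{3}$$

$$\sum_{i\in\mathcal N}P^ix^i_t\ge D_t\qquad\forall t\in\mathcal T.\tag{4}$$

Their convex hull $\mathcal P$ is the MUCP polytope of Bendotti et al (2018). As in that article, production variables are projected out and initial conditions are omitted.

Complete descriptions in the unit commitment literature concern a single unit. Lee et al (2004) give one in the $x$ variables, and Rajan and Takriti (2005) prove that (1)–(3) is one in the $(x,u)$ variables. Generation limits and ramping are treated by Gentile et al (2017), Pan and Guan (2017), Guan et al (2018) and Tian et al (2026). The convex hull results collected by Elgersma et al (2026) all leave out the demand constraint. For $n$ units coupled by the demand, Bendotti et al (2018) introduce the up-set and interval up-set inequalities. They characterize when the latter define facets of the polytope restricted to a time interval $[t_0,t_1]$, where $t_1-t_0$ is at most the minimum up-time of a distinguished unit. To our knowledge, no complete description with nontrivial minimum times is known for arbitrary $n$, even on such an interval and with equal capacities.

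In this article, we determine the unit types for which a tractable description exists for all $n$ and $T$, assuming P ≠ NP, and we give that description. Unit $i$ is *slow* if $L^i=\ell^i=T-1$, and *fast* if $L^i=\ell^i=1$. Note that any unit becomes slow when it is restricted to $\min(L^i,\ell^i)+1$ consecutive periods. An instance is *two-speed* if **all capacities are equal and every unit is slow or fast**. The main results are the following.

- For two-speed instances, we describe the dominant of $\mathcal P$ in the start-up variables of the fast units (Theorem 4). If all units are slow, this is $\mathcal P$ itself. The description can be separated in polynomial time (Theorem 7).
- For slow units of equal capacity, we find all nontrivial facets when $\mathcal P$ is full-dimensional (Theorem 5). Extended formulations of these polytopes may need exponential size (Theorem 8).
- Minimizing a nonnegative linear function over $\mathcal P$ is polynomial for two-speed instances. It is strongly NP-hard for every set of unit types that produces other instances (Theorem 9).

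The key observation is that two-speed instances are generalized matching problems in the sense of Edmonds and Johnson (1970). Subtracting consecutive demand constraints is a classical way to obtain a network (Veinott and Wagner (1962)). It is not enough for slow units, but it succeeds once the first and last constraints are also *added* together. We then rely on matching theory, in particular on Padberg and Rao (1982) and Rothvoss (2017).

Section 2 presents the matching structure. The parity inequalities and the complete description are given in Section 3, and facets are studied in Section 4. Section 5 deals with separation and extended formulations, and Section 6 with the dichotomy.

## 2 Polyhedral study

Consider a two-speed instance with common capacity $P$, whose units are partitioned into a set $\mathcal N_s$ of slow units and a set $\mathcal N_f$ of fast units. Let $d_t=\lceil D_t/P\rceil$. For binary vectors, (4) is equivalent to

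$$s_t:=\sum_{i\in\mathcal N}x^i_t-d_t\ \ge\ 0\qquad\forall t\in\mathcal T.\tag{5}$$

Let $\mathcal P^\uparrow$ be the set of points obtained from points of $\mathcal P$ by increasing variables $u^j_t$ with $j\in\mathcal N_f$. Let $\mathcal Q$ be its relaxation defined by (1) and (2) for slow units, $0\le x^j_t\le1$ for fast units, (3) and (5).

A slow unit has $2T$ schedules. For $t\ge2$, schedule $\langle+t\rangle$ starts up at time $t$, and schedule $\langle-t\rangle$ shuts down at time $t$. Schedule $\langle+1\rangle$ is always up, and $\langle-1\rangle$ is always down. We call $t$ the *index* of $\langle\pm t\rangle$. For $i\in\mathcal N_s$, define

$$y^i_{+t}=u^i_t,\quad y^i_{-t}=w^i_t\quad(t\ge2),\qquad y^i_{+1}=x^i_T-\sum_{t=2}^Tu^i_t,\qquad y^i_{-1}=1-x^i_1-\sum_{t=2}^Tu^i_t .$$

**Lemma 1.** *The map $(x^i,u^i)\mapsto y^i$ is an affine bijection from $\mathbb R^{2T-1}$ onto the hyperplane $\sum_t(y^i_{+t}+y^i_{-t})=1$, and it preserves integrality in both directions. It turns (1)–(3) into $y^i\ge0$, and each schedule into the corresponding unit vector.*

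*Proof* The coordinates of $y^i$ sum to one because $\sum_t w^i_t=\sum_tu^i_t-x^i_T+x^i_1$. The inverse map is given by $u^i_t=y^i_{+t}$ and

$$x^i_t=\sum_{t'\le t}y^i_{+t'}+\sum_{t'>t}y^i_{-t'}.$$

For a slow unit, (1) and (2) are single inequalities, with slacks $y^i_{+1}$ and $y^i_{-1}$. The last claim is read from the inverse map. □

The polytope of a slow unit is thus a simplex. Any cost depending on its schedule is affine, and forbidding some of its schedules, for instance through initial conditions, defines a face.

We now take as independent variables $y^i$ for $i\in\mathcal N_s$, $(x^j,u^j,w^j)$ for $j\in\mathcal N_f$, and $s$. All of them are nonnegative, and $x^j_t\le1$. Consider the equations

$$\sum_{t\in\mathcal T}(y^i_{+t}+y^i_{-t})=1\qquad\forall i\in\mathcal N_s\tag{6}$$

$$x^j_t-x^j_{t-1}-u^j_t+w^j_t=0\qquad\forall j\in\mathcal N_f,\ \forall t\ge2\tag{7}$$

$$\sum_{i\in\mathcal N_s}(y^i_{+t}-y^i_{-t})+\sum_{j\in\mathcal N_f}(u^j_t-w^j_t)+s_{t-1}-s_t=d_t-d_{t-1}\qquad\forall t\ge2\tag{8}$$

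$$\sum_{i\in\mathcal N_s}(y^i_{+1}-y^i_{-1})+\sum_{j\in\mathcal N_f}(x^j_1+x^j_T)-s_1-s_T=d_1+d_T-|\mathcal N_s|.\tag{9}$$

We call (6) the *row of unit* $i$, (7) *row* $(j,t)$, (8) *period row* $t$, and (9) *period row* 1. By convention, period row $T+1$ and rows $(j,1)$ and $(j,T+1)$ all denote period row 1.

**Lemma 2.** *With the stated bounds, the solutions of (6)–(9) are in affine bijection with $\mathcal Q$, and integer points correspond to integer points. Each column of (6)–(9) has exactly two nonzero entries, both in $\{-1,1\}$.*

*Proof* By Lemma 1, equations (6), (7) and the bounds express the constraints of $\mathcal Q$ on individual units. Put $\varepsilon_t=\sum_ix^i_t-d_t-s_t$. Equation (8) reads $\varepsilon_t=\varepsilon_{t-1}$. Since $y^i_{+1}-y^i_{-1}=x^i_1+x^i_T-1$, equation (9) reads $\varepsilon_1+\varepsilon_T=0$. Together they are equivalent to $\varepsilon=0$, so $s\ge0$ expresses (5).

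The nonzero entries are located as follows.

| Column | Rows |
|---|---|
| $y^i_{+t}$, $y^i_{-t}$ | row of unit $i$ and period row $t$ |
| $u^j_t$, $w^j_t$ | row $(j,t)$ and period row $t$ |
| $x^j_t$ | rows $(j,t)$ and $(j,t+1)$ |
| $s_t$ | period rows $t$ and $t+1$ |

□

We will use the following result; see also Schrijver (2003, Chapter 36).

**Theorem 1** (Edmonds and Johnson (1970))**.** *Let $M$ be a matrix with row set $V$ in which each column has exactly two nonzero entries, both in $\{-1,1\}$. Let $b$ be an integer vector, and let $\kappa$ have entries in $\mathbb Z_+\cup\{\infty\}$. For $W\subseteq V$, let $\delta(W)$ be the set of columns with exactly one nonzero entry in $W$. The convex hull of the integer solutions of $Mz=b$, $0\le z\le\kappa$ is described by these constraints and*

$$\sum_{e\in\delta(W)\setminus E}z_e+\sum_{e\in E}(\kappa_e-z_e)\ge1\tag{10}$$

*for all $W\subseteq V$ and $E\subseteq\delta(W)$ such that $\sum_{v\in W}b_v+\sum_{e\in E}\kappa_e$ is finite and odd. A linear function can be minimized over the integer solutions in polynomial time.*

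The integer points of $\mathcal Q$ are the plans in which start-up variables of fast units may have been increased by integers. Their convex hull is $\mathcal P^\uparrow$. Lemma 2 and Theorem 1 therefore give a first result.

**Theorem 2.** *For two-speed instances, a linear function can be minimized over $\mathcal P$ in polynomial time, provided that the start-up variables of fast units have nonnegative coefficients.*

## 3 Valid inequalities

### 3.1 Parity inequalities

Let $R=\{r_1<\dots<r_{2k}\}\subseteq\mathcal T$ have even cardinality, possibly zero. Define

$$S(R)=(r_1,r_2]\cup(r_3,r_4]\cup\dots\cup(r_{2k-1},r_{2k}],\qquad \sigma^i(R)=\sum_{t\in S(R)}(u^i_t+w^i_t),\qquad d(R)=\sum_{t\in R}d_t .$$

Thus $\sigma^i(R)$ counts the switches of unit $i$ in $S(R)$. A period $t$ belongs to $R$ if and only if exactly one of $t$ and $t+1$ belongs to $S(R)$. The map $R\mapsto S(R)$ is a bijection from the even subsets of $\mathcal T$ onto the subsets of $\{2,\dots,T\}$, and it preserves symmetric differences.

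In a two-speed instance, choose an even set $R$ and a set $U\subseteq\mathcal N_s$. For each $j\in\mathcal N_f$, choose an even set $R_j\subseteq\mathcal T$ and a set $B_j\subseteq R_j$. Suppose that

$$d(R)+|U|+\sum_{j\in\mathcal N_f}|B_j|\quad\text{is odd.}\tag{11}$$

The associated *parity inequality* is

$$\sum_{t\in R}s_t+\sum_{i\in U}\big(1-\sigma^i(R)\big)+\sum_{i\in\mathcal N_s\setminus U}\sigma^i(R)+\sum_{j\in\mathcal N_f}\Big(\sigma^j(R\triangle R_j)+\sum_{t\in R_j\setminus B_j}x^j_t+\sum_{t\in B_j}(1-x^j_t)\Big)\ \ge\ 1.\tag{12}$$

**Theorem 3.** *For two-speed instances, parity inequalities are valid for $\mathcal P^\uparrow$.*

*Proof* At an integer point of $\mathcal Q$, every term of (12) is a nonnegative integer, since a slow unit switches at most once. From $u^i_t+w^i_t=2u^i_t-x^i_t+x^i_{t-1}$ we get $\sigma^i(R)\equiv\sum_{t\in R}x^i_t \pmod 2$. All variables therefore cancel modulo 2. The left-hand side has the parity of (11), so it is at least 1. □

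The proof shows that (12) is a $\{0,\frac12\}$-Chvátal–Gomory cut for $\mathcal Q$, in the sense of Caprara and Fischetti (1996).

Parity inequalities also apply to an *arbitrary* MUCP instance. Take $C\subseteq\mathcal N$, an interval $\mathcal I=[t_0,t_1]$ with $t_0<t_1$, and valid up-set inequalities $\sum_{j\in C}x^j_t\ge\alpha_t$ for $t\in\mathcal I$. Form a two-speed instance with units $C$, horizon $\mathcal I$ and $d_t=\alpha_t$. Unit $j$ is declared slow if $\min(L^j,\ell^j)\ge t_1-t_0$, and fast otherwise. Every original plan restricts to a plan of this instance, so its parity inequalities are valid for the original polytope.

For example, suppose that $\alpha_{t_0}=\alpha_{t_1}=\alpha$ and that unit $i$ is slow on $\mathcal I$. With $R=\{t_0,t_1\}$, $U=\{i\}$ and all $R_j$ empty, (12) becomes, after division by 2,

$$\alpha+\sum_{t=t_0+1}^{t_1}u^i_t\ \le\ x^i_{t_1}+\sum_{j\in C\setminus\{i\}}\Big(x^j_{t_0}+\sum_{t=t_0+1}^{t_1}u^j_t\Big).$$

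In this case, the interval up-set inequality of Bendotti et al (2018) is a parity inequality.

### 3.2 Complete description

**Theorem 4** (Complete description)**.** *For every two-speed instance, $\mathcal P^\uparrow$ is the set of points of $\mathcal Q$ satisfying the parity inequalities. In particular, for slow units of equal capacity, $\mathcal P$ is described by (1), (2), (3), (5) and*

$$\sum_{t\in R}s_t+\sum_{i\in U}\big(1-\sigma^i(R)\big)+\sum_{i\notin U}\sigma^i(R)\ \ge\ 1\tag{13}$$

*for all $R\subseteq\mathcal T$ and $U\subseteq\mathcal N$ such that $|R|$ is even and $d(R)+|U|$ is odd.*

*Proof* By Lemma 2 and Theorems 1 and 3, it suffices to show that each inequality (10) of system (6)–(9) is a parity inequality.

The right-hand sides of (6)–(9) sum to $2d_T$. Replacing $W$ by its complement thus changes neither (10) nor its parity condition, and we may assume that period row 1 is not in $W$. Then there are a set $U\subseteq\mathcal N_s$ and even sets $R$ and $R_j$, $j\in\mathcal N_f$, such that $W$ consists of the rows of the units in $U$, the period rows $t\in S(R)$, and the rows $(j,t)$ with $t\in S(R_j)$. By the table of Lemma 2, $\delta(W)$ consists of the following columns.

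- The columns $s_t$ with $t\in R$.
- For $i\in U$, the columns $y^i_{\pm t}$ with $t\notin S(R)$. By (6), their sum is $1-\sigma^i(R)$.
- For $i\in\mathcal N_s\setminus U$, the columns $y^i_{\pm t}$ with $t\in S(R)$. Their sum is $\sigma^i(R)$.
- For $j\in\mathcal N_f$, the columns $u^j_t,w^j_t$ with $t\in S(R)\triangle S(R_j)$. Their sum is $\sigma^j(R\triangle R_j)$.
- For $j\in\mathcal N_f$, the columns $x^j_t$ with $t\in R_j$.

Only the last columns have a finite upper bound, equal to 1. Hence $E=\{x^j_t: j\in\mathcal N_f,\ t\in B_j\}$ for some sets $B_j\subseteq R_j$, and (10) is exactly (12). Finally, the right-hand sides of the rows in $W$ sum to

$$|U|+\sum_{t\in S(R)}(d_t-d_{t-1})\equiv|U|+d(R)\pmod2,$$

so the parity condition of Theorem 1 is (11). □

## 4 Facial study for parity inequalities

In Sections 4.1 and 4.2, all units are slow and have equal capacities, and $d_t\le n-1$ for all $t$. Any unit can then follow any schedule while the others stay up, so $\mathcal P$ is full-dimensional. A facet is *nontrivial* if no inequality (1), (2), (3) or (5) defines it. Every nontrivial facet $F$ has the following property:

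$$\text{for each unit } i \text{ and each schedule } \tau, \text{ some plan in } F \text{ gives } \tau \text{ to } i.\tag{14}$$

Otherwise $F$ would be defined by $y^i_\tau\ge0$.

Inequality (13) contains no variable when $R=\varnothing$. So let $R=\{r_1<\dots<r_{2k}\}$ with $k\ge1$, and put $r_0=r_{2k}$. Write (13) as $\Lambda_{R,U}\ge0$, where $\Lambda_{R,U}$ is its left-hand side minus 1. The set $R$ cuts $\mathcal T$ into the *blocks*

$$K_0=[1,r_1]\cup(r_{2k},T],\qquad K_h=(r_h,r_{h+1}]\quad(1\le h<2k).$$

A schedule belongs to the block containing its index. It is *odd* or *even* according to the parity of $h$, so $\sigma^i(R)=1$ if and only if unit $i$ follows an odd schedule. Let $N_h=\sum_i\sum_{t\in K_h}(y^i_{+t}+y^i_{-t})$, which counts the units in block $h$.

Let $\bar d(t,t')$ be the maximum of $d$ on $[t,t']$. For $h\ge1$, define

$$e_h=d_{r_{h+1}}-d_{r_h},\qquad v_h=2\bar d(r_h,r_{h+1})-d_{r_h}-d_{r_{h+1}}.$$

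For block 0, let $\eta^-=\bar d(1,r_1)-d_{r_1}$ and $\eta^+=\bar d(r_{2k},T)-d_{r_{2k}}$, and define

$$e_0=d_{r_1}+d_{r_{2k}}-n,\qquad v_0=\max(2\eta^-+2\eta^++e_0,\ -e_0).$$

Finally, let $V_{odd}=\sum_{h\text{ odd}}v_h$ and $V_{even}=\sum_{h\text{ even}}v_h$. We have $v_h\ge|e_h|$ and $v_h\equiv e_h \pmod 2$. It follows that

$$V_{odd}\equiv\sum_{h\text{ odd}}e_h\equiv d(R),\qquad V_{even}\equiv\sum_{h\text{ even}}e_h\equiv d(R)+n\pmod2.\tag{15}$$

### 4.1 Necessary facet conditions

We begin with two technical lemmas.

**Lemma 3.** *For each block $h$:*

(i) *every point of $\mathcal Q$ satisfies $N_h+s_{r_h}+s_{r_{h+1}}\ge|e_h|$;*

(ii) *every plan with $s_t=0$ for all $t\in R$ satisfies $N_h\ge v_h$.*

*Proof* (i): For $h\ge1$, the quantity $x^i_{r_{h+1}}-x^i_{r_h}$ equals $\pm1$ on the schedules of block $h$, and 0 on all others. For $h=0$, the same holds for $x^i_{r_1}+x^i_{r_{2k}}-1$. Using Lemma 1 and summing over $i$, we get $|e_h+s_{r_{h+1}}-s_{r_h}|\le N_h$ for $h\ge1$, and $|e_0+s_{r_1}+s_{r_{2k}}|\le N_0$.

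(ii): For $h\ge1$, at least $\bar d(r_h,r_{h+1})-d_{r_h}$ units start up in $K_h$, and at least $\bar d(r_h,r_{h+1})-d_{r_{h+1}}$ units shut down in $K_h$.

In block 0, let $N^+$ units be up throughout $R$ and $N^-$ units be down throughout $R$. The computation in (i) gives $N^+-N^-=e_0$. At least $\eta^-$ units shut down in $[2,r_1]$, and at least $\eta^+$ units start up after $r_{2k}$. Hence $N^-\ge\eta^-+\eta^+$. The claim follows from $N_0=2N^-+e_0=2N^+-e_0$. □

**Lemma 4.** *Suppose $\varnothing\ne U\ne\mathcal N$. Any positive multiple of $\Lambda_{R,U}$ determines $R$ and $U$. Moreover, $\Lambda_{R,U}$ is not a multiple of any $s_t$ or $y^i_\tau$.*

*Proof* We evaluate $\Lambda_{R,U}$ on arbitrary assignments of schedules, feasible or not. Let unit $i$ follow $\langle+t\rangle$ and unit $j$ follow $\langle+1\rangle$. Exchanging their schedules increases $\Lambda_{R,U}$ if and only if $t\in S(R)$, $i\in U$ and $j\notin U$. This determines $S(R)$ and $U$. It also distinguishes $\Lambda_{R,U}$ from the functions $s_t$, which are invariant under exchanges.

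Moving any unit from $\langle-1\rangle$ to $\langle+1\rangle$ increases $\Lambda_{R,U}$ by $|R|$. So $\Lambda_{R,U}$ depends on every unit, unlike $y^i_\tau$. □

**Lemma 5.** *If (13) defines a nontrivial facet, then*

$$V_{odd}<|U|<n-V_{even},\tag{16}$$

$$|R|=2\quad\text{or}\quad2\le|U|\le n-2.\tag{17}$$

*Proof* Let $F$ be this facet. If $U=\varnothing$, the left-hand side of (13) is $\sum_{h\text{ odd}}(N_h+s_{r_h}+s_{r_{h+1}})$. By (15), $\sum_{h\text{ odd}}e_h$ is odd, so Lemma 3(i) shows that (13) is valid for $\mathcal Q$. It then defines a facet of $\mathcal Q\supseteq\mathcal P$, and $F$ is trivial. If $U=\mathcal N$, the same argument applies with the even blocks. Hence $\varnothing\neq U\ne\mathcal N$.

By (14), some plan in $F$ gives an even schedule to a unit of $U$. The term of this unit in (13) equals 1, so all other terms vanish. Thus $s=0$ on $R$, and exactly $|U|-1$ units follow odd schedules. Lemma 3(ii) gives $|U|-1\ge V_{odd}$. In the same way, a plan in $F$ giving an odd schedule to a unit outside $U$ yields $n-|U|-1\ge V_{even}$. This proves (16).

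Suppose now that $k\ge2$. If $|U|=1$, then $V_{odd}=0$, so $e_h=0$ for all odd $h$, and

$$\Lambda_{R,U}=\sum_{h\text{ odd}}\Lambda_{\{r_h,r_{h+1}\},U}.$$

If $\mathcal N\setminus U=\{j\}$, then $V_{even}=0$, so $e_h=0$ for all even $h$, and

$$\Lambda_{R,U}=\Lambda_{\{r_1,r_{2k}\},U}+\sum_{h\text{ even},\,h\ge2}\Lambda_{\{r_h,r_{h+1}\},\{j\}}.$$

In both cases, each summand satisfies the parity condition because the corresponding $e_h$ is zero. Each summand is therefore nonnegative on $\mathcal P$ and vanishes on $F$. It must then be a positive multiple of $\Lambda_{R,U}$, which contradicts Lemma 4. This proves (17). □

### 4.2 Facet characterization

**Theorem 5** (All nontrivial facets)**.** *Consider slow units of equal capacity, with $d_t\le n-1$ for all $t$. The nontrivial facets of $\mathcal P$ are exactly those defined by the parity inequalities (13) with $R\ne\varnothing$ that satisfy (16) and (17). Distinct pairs $(R,U)$ give distinct facets.*

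*Proof* By Theorem 4 and Lemmas 4 and 5, it remains to prove that the face $F$ of (13) is a facet when (16) and (17) hold. Let $m=|U|$. A *relay* is a pair $\{\langle+t\rangle,\langle-t\rangle\}$. Exactly one of its two schedules is up at each period.

*A core of $n-2$ schedules.* Form a multiset, called the *core*, from the following schedules.

- For each $h\ge1$, take $\bar d(r_h,r_{h+1})-d_{r_h}$ copies of $\langle+(r_h+1)\rangle$ and $\bar d(r_h,r_{h+1})-d_{r_{h+1}}$ copies of $\langle-r_{h+1}\rangle$.
- Take $\eta^-$ copies of $\langle-r_1\rangle$ and $\eta^+$ copies of $\langle+(r_{2k}+1)\rangle$. Note that $\eta^-=0$ if $r_1=1$, and $\eta^+=0$ if $r_{2k}=T$.
- Take $(v_0-e_0)/2-\eta^--\eta^+$ copies of $\langle-1\rangle$ and $(v_0+e_0)/2$ copies of $\langle+1\rangle$.
- Take $(m-1-V_{odd})/2$ odd relays and $(n-m-1-V_{even})/2$ even relays.

These numbers are nonnegative integers, by the definition of $v_0$, (15) and (16). The core has $m-1$ odd and $n-m-1$ even schedules.

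Let $X_t$ be the number of core schedules that are up at time $t$. By construction, $X_{r_{h+1}}-X_{r_h}=e_h$ for $h\ge1$, and $X_{r_1}+X_{r_{2k}}-(n-2)=e_0$. Hence $X_t=d_t-1$ for $t\in R$. The first two items then ensure that $X_t\ge d_t-1$ for $t\notin R$.

*Plans in $F$.* Define the *overlaps* $O_t=\{\langle+t\rangle,\langle-(t+1)\rangle\}$ for $t<T$, and $O_T=\{\langle+T\rangle,\langle+1\rangle\}$. Both schedules of $O_t$ are up at time $t$, and exactly one is up at any other time. They have different parities if and only if $t\in R$.

Let $H$ be the graph on the $2T$ schedules whose edges are the relays and the overlaps. It consists of the path

$$\langle-1\rangle,\langle+1\rangle,\langle-2\rangle,\langle+2\rangle,\dots,\langle-T\rangle,\langle+T\rangle$$

and the edge $O_T$. So $H$ is connected and contains a cycle of odd length $2T-1$.

Adding any edge of $H$ to the core gives $n$ schedules that cover the demand. Every assignment of these schedules of one of the following kinds is a plan in $F$.

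(a) If both added schedules are odd, give the $m+1$ odd schedules to $U$ and to one further unit.

(b) If both are even, give the $n-m+1$ even schedules to $\mathcal N\setminus U$ and to one further unit.

(c) Otherwise the edge is $O_t$ with $t\in R$. Give the $m$ odd schedules to $U$.

*Equations of $F$.* Let $f$ be an affine function vanishing on $F$. When each unit $i$ follows a schedule $\tau_i$, its value can be written as $\sum_if_i(\tau_i)$.

Fix $i\in U$ and $j\notin U$. In a plan of kind (a) with further unit $j$, any two of the odd schedules can be given to $i$ and $j$ in either order. So $f_i-f_j$ takes the same value on these two schedules. If $m\ge2$, the core contains an odd schedule, and every odd schedule occurs together with it once a suitable relay is added. If $m=1$, then $|R|=2$ by (17), and the odd schedules induce a connected subgraph of $H$. In both cases $f_i-f_j$ is constant on the odd schedules.

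Plans of kind (b) show in the same way that $f_i-f_j$ is constant on the even schedules. Here, if $n-m=1$, we use that the even schedules also induce a connected subgraph when $|R|=2$. Since $U$ and $\mathcal N\setminus U$ are nonempty, there are a function $g$ and constants $\beta_i,\gamma_i$ such that

$$f_i(\tau)=g(\tau)+\beta_i\,\mathbf 1[\tau\text{ is odd}]+\gamma_i\qquad\forall i\in\mathcal N.$$

In a plan of kind (a), exchange the schedule of the further unit with that of any other unit outside $U$. The result is again in $F$, so $\beta$ is constant outside $U$. Plans of kind (b) show that $\beta$ is constant on $U$. Consequently

$$f=\sum_ig_1(\tau_i)+\lambda\sum_{i\in U}\sigma^i(R)+\text{constant}$$

for some function $g_1$ and some scalar $\lambda$.

The function $\Lambda_{R,U}$ has the same form, with $-2$ in place of $\lambda$. Therefore

$$f+\tfrac\lambda2\Lambda_{R,U}=\sum_ig_2(\tau_i)+\text{constant}$$

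for some $g_2$, and this function vanishes on $F$. Every edge of $H$ completes the core to a plan in $F$, so $g_2(\tau)+g_2(\tau')$ has the same value on all edges $\{\tau,\tau'\}$. As $H$ is connected and not bipartite, $g_2$ is constant. Hence $f=-\frac\lambda2\Lambda_{R,U}$, and $F$ is a facet. □

For example, take $n=4$, $T=2$, $d=(1,2)$, $R=\{1,2\}$ and $U=\{1,2\}$. Then $V_{odd}=V_{even}=1$, and we obtain the facet

$$(x^1_2-u^1_2)+(x^2_2-u^2_2)+(x^3_1+u^3_2)+(x^4_1+u^4_2)\ge1.$$

It has two distinguished units, whereas an interval up-set inequality has one.

As a second example, let $n\ge4$ be even and $d_t=n/2$ for all $t$. Then $V_{odd}=V_{even}=0$ for every $R$, and $\mathcal P$ has exactly

$$(2^{T-1}-1)(2^{n-1}-2n)+nT(T-1)$$

nontrivial facets. Each involves all units, so at most $nT(T-1)/2$ of them are interval up-set inequalities.

### 4.3 Facets on a long horizon

Around a demand peak, these results carry over to horizons of any length. For an interval $\mathcal I=[t_0,t_1]$, let $\mathcal P(\mathcal I)$ be the polytope of the instance restricted to $\mathcal I$. Its variables are $x^i_t$ for $t\in\mathcal I$ and $u^i_t$ for $t_0<t\le t_1$.

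**Theorem 6.** *Consider units of equal capacity on any horizon, with $d_t\le n-1$ for all $t$. Suppose that $1\le t_1-t_0\le\min(L^i,\ell^i)$ for all $i$, and let $\ell^*=\max_i\ell^i$. Suppose also that, for $t\in\mathcal T$,*

$$d_t<d_{t_0}\ \text{ if } t_0-\ell^*\le t<t_0,\qquad d_t<d_{t_1}\ \text{ if } t_1<t\le t_1+\ell^*.$$

*Then $\mathcal P(\mathcal I)$, which Theorem 4 describes, is the projection of $\mathcal P$ on the variables of $\mathcal I$. Every inequality defining a nontrivial facet of $\mathcal P(\mathcal I)$ defines a facet of $\mathcal P$.*

*Proof* Plans restrict to plans on $\mathcal I$. Conversely, extend a plan on $\mathcal I$ as follows. On each side of $\mathcal I$, every unit keeps its boundary status for $\ell^*$ periods and is up beyond them. A unit then has at most one down interval, which either reaches an end of the horizon or lasts more than $\ell^*$ periods. So the minimum times are respected. Outside $\mathcal I$, the demand is covered with at least one unit to spare. This proves the first claim. It also shows that any one unit may use any other extension of its schedule on $\mathcal I$.

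Let $\Lambda\ge0$ define a nontrivial facet of $\mathcal P(\mathcal I)$, and let an affine function $f=\sum_if_i$ vanish on the corresponding face of $\mathcal P$. By (14) and the previous observation, $f_i$ takes the same value on any two schedules of unit $i$ that agree on $\mathcal I$. By Lemma 1, $f$ thus coincides on $\mathcal P$ with an affine function of the variables of $\mathcal I$. This function vanishes on the facet of $\mathcal P(\mathcal I)$, so it is a multiple of $\Lambda$. Hence the face has codimension one in $\mathcal P$. □

## 5 Separation and extended formulations

### 5.1 Separation of parity inequalities

**Theorem 7.** *Given a two-speed instance and a point of $\mathcal Q$, a violated parity inequality can be found in polynomial time if one exists. If all units are slow, $n+T-1$ maximum flow computations on $n+T$ nodes suffice.*

*Proof* We follow Padberg and Rao (1982). Build a graph whose nodes are the rows (6)–(9) and whose edges are the columns, weighted by their current values. Label each node with the parity of its right-hand side. Subdivide each edge $x^j_t$ into two edges of weights $x^j_t$ and $1-x^j_t$. Label the new node odd, and change the label of the other end of the second edge. The number of odd nodes is even.

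A cut of weight less than 1 contains at most one half of each subdivided edge. Let $W$ be the set of original nodes on one side, and let $E$ be the set of columns whose second half is in the cut. The weight of the cut is the left-hand side of (10). Each side contains an odd number of odd nodes if and only if the parity condition of Theorem 1 holds. Conversely, every pair $(W,E)$ gives such a cut.

Violated parity inequalities therefore correspond to odd cuts of weight less than 1. A minimum odd cut can be read from a Gomory–Hu tree (Padberg and Rao (1982)). □

For an arbitrary MUCP instance, fix a set $C$ and up-set inequalities on $C$, and consider a point satisfying them and (1)–(3). By the theorem of Rajan and Takriti (2005), its restriction to any interval lies in the relaxation $\mathcal Q$ of the instance built in Section 3.1. The parity inequalities for $C$ over all $O(T^2)$ intervals can thus be separated exactly in polynomial time.

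### 5.2 Size of extended formulations

An extended formulation of a polytope is a linear system whose solution set projects onto it. The next result shows that the exponential number of inequalities in Theorem 4 cannot be avoided by adding variables.

**Theorem 8.** *Consider an even number $n$ of slow units of equal capacity, with $T=n+1$ and $d_t=n/2$ for all $t$. A face of $\mathcal P$ projects onto the perfect matching polytope of the complete graph $K_n$. Hence every extended formulation of $\mathcal P$ has $2^{\Omega(n)}$ inequalities.*

*Proof* Number the units $1,\dots,n$. Consider the face on which $s=0$ and each unit $i$ either shuts down at time $i+1$ or starts up at a time $j+1$ with $j\ne i$.

In a plan of this face, start-ups and shut-downs are equally many at each time $j+1$, and only unit $j$ can shut down then. So each unit that starts up relieves one unit that shuts down, and each unit that shuts down is relieved exactly once. These pairs form a perfect matching. Conversely, any perfect matching, with its edges oriented arbitrarily, gives $n/2$ relays and hence a plan of the face.

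The required projection is $z_{ij}=u^i_{j+1}+u^j_{i+1}$. Rothvoss (2017) proves that every extended formulation of the perfect matching polytope of $K_n$ has $2^{\Omega(n)}$ inequalities. Passing to a face or a projection requires no additional inequality, which gives the bound. □

## 6 Complexity dichotomy

A *type* is a triple $(P,L,\ell)$, where $P$ is a positive integer and $L,\ell\in\{1,2,\dots\}\cup\{\infty\}$. On a horizon of length $T$, minimum times above $T-1$ are replaced by $T-1$. Thus $(P,\infty,\infty)$ is the slow type and $(P,1,1)$ is the fast type.

Let $\Gamma$ be a fixed nonempty set of types. Problem $\mathrm{OPT}(\Gamma)$ is to minimize a given linear function over $\mathcal P$, for a given instance whose units have types in $\Gamma$. Problem $\mathrm{OPT}^+(\Gamma)$ is its restriction to nonnegative coefficients. In both problems, costs may depend on the unit and the period.

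**Theorem 9** (Dichotomy)**.**

(i) *$\mathrm{OPT}^+(\Gamma)$ is polynomial if $\Gamma\subseteq\{(P,1,1),(P,\infty,\infty)\}$ for some $P$. It is strongly NP-hard otherwise.*

(ii) *$\mathrm{OPT}(\Gamma)$ is polynomial if $\Gamma=\{(P,\infty,\infty)\}$ for some $P$. It is strongly NP-hard otherwise.*

The reduction encodes an orientation problem, in the spirit of the hardness proof for graph balancing by Ebenlendr et al (2014). Fast units of different capacities are also related to general caching, which Folwarczný and Sgall (2017) prove hard for page sizes $\{1,2,3\}$.

A *role* for a unit is a pair of its schedules together with a *penalty*. The penalty is an affine function that is nonnegative on all schedules of the unit and vanishes exactly on these two. We use two kinds of roles.

- A *wire* between two distinct periods $t,t'\ge2$ has the schedules $\langle+t\rangle$ and $\langle+t'\rangle$, which are feasible for every type.
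- A *toggle* of span $g\ge1$ at position $a$, where $2\le a$ and $a+g\le T-1$, has two schedules that agree outside $\{a,a+g\}$. They satisfy $(x_a,x_{a+g})=(1,0)$ and $(0,1)$ respectively.

**Lemma 6.** *Every type admits wires. Every type with $(L,\ell)\ne(\infty,\infty)$ admits toggles at all positions, with a span depending only on the type. The penalties have integer coefficients in $[-2,2]$. Their coefficients on $u$ are nonnegative, except for the toggles of the fast type.*

*Proof* For a wire, take the penalty

$$x_1+(1-x_T)+\sum_{\theta\notin\{t,t'\}}u_\theta+\sum_\theta w_\theta .$$

For a toggle, fix an up/down pattern outside $\{a,a+g\}$. Let $\Delta$ be the number of periods at which $x$ differs from it, which is an affine function on binary vectors. The penalty is $2\Delta+\psi$, with the following choices.

| Type | Span $g$ | Pattern | $\psi$ |
|---|---|---|---|
| $2\le L<\infty$ | $L$ | up exactly between $a$ and $a+g$ | $x_a+x_{a+g}-1$ |
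| $2\le\ell<\infty$ | $\ell$ | down exactly between $a$ and $a+g$ | $1-x_a-x_{a+g}$ |
| $(L,\ell)=(1,\infty)$ | 2 | down | $1-x_a-x_{a+2}$ |
| $(L,\ell)=(\infty,1)$ | 2 | up | $x_a+x_{a+2}-1$ |
| $(L,\ell)=(1,1)$ | 1 | down | $1-u_{a+1}-w_{a+1}$ |

Since $\psi\ge-1$, the penalty is positive when $\Delta\ge1$. Suppose $\Delta=0$. In the first four rows, $\psi=-1$ would violate a minimum time. In the last row, $\psi\ge0$ always holds. In every row, $\psi=0$ if and only if $x_a\ne x_{a+g}$, and the two corresponding schedules are feasible. □

*Proof of Theorem 9* The polynomial cases follow from Theorem 2. In every other case, $\Gamma$ contains two different capacities, or a type whose toggles are allowed by the sign restriction on the costs.

We reduce from 3-SAT restricted to formulas in which each clause has three literals and each literal occurs exactly twice. This problem is NP-complete (Berman et al (2003)). Let the formula have $\nu$ variables and $\mu=4\nu/3$ clauses.

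*Demands and costs.* Each unit will receive a role, and each period $t\ge2$ a *target* $\rho_t\ge0$. For a toggle $i$, let $\hat x^i$ be its schedule with $x_a=0$. Set

$$D_t=\sum_{\text{toggles }i}P^i\hat x^i_t+\sum_{\theta=2}^t\rho_\theta .$$

The objective is the sum of all penalties plus $2\sum_t\big(\sum_iP^ix^i_t-D_t\big)$. By Lemma 6, the coefficients of the variables are nonnegative, unless toggles of the fast type are used.

The objective is nonnegative on plans. It vanishes if and only if every unit follows its role and every demand is met with equality. When the roles are followed, equality holds at time 1. It then holds at all times if and only if, at each $t\ge2$,

$$\sum_{\text{wires } i\text{ starting at }t}P^i+\sum_{\text{toggles }i}P^i\big[(x^i_t-\hat x^i_t)-(x^i_{t-1}-\hat x^i_{t-1})\big]=\rho_t.\tag{18}$$

For a toggle with $x_a=z$, the bracket contributes $z,-z,-z,z$ at periods $a,\ a+1,\ a+g,\ a+g+1$ respectively, and nothing elsewhere. The two middle contributions add up when $g=1$.

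*Variables.* Each variable has its own *private* periods and two groups, *true* and *false*, of $q\ge2$ *output wires*. These wires have a common capacity $p$, and each joins a private period to a period that is not private. An output wire is *sent* if it starts up at the latter. We arrange that (18) at the private periods leaves exactly two possibilities: the sent wires are those of the true group, or those of the false group.

- **Case 1**: a type of capacity $p$ admits a toggle. All units have this type, and $q=2$. Take one toggle, with private periods $a,\ a+1,\ a+g,\ a+g+1$ and targets $p,0,0,p$. Attach one output wire to each of these four entries. Let $\xi_1,\dots,\xi_4$ indicate that the wires start up at their private periods. Then (18) reads
$$z+\xi_1=1,\qquad\xi_2=z,\qquad\xi_3=z,\qquad z+\xi_4=1.$$
If $g=1$, the two middle equations merge into $\xi_2+\xi_3=2z$, which has the same binary solutions. Wires 1 and 4 form the true group, and wires 2 and 3 the false group.

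- **Case 2**: two capacities are available. After scaling, they are coprime integers $p<q$. Take two private periods, both with target $pq$, and join them by $p$ wires of capacity $q$. Attach the true group to the first period and the false group to the second. If $\zeta$ wires of capacity $q$ and $\xi$ output wires start up at the first period, then $q\zeta+p\xi=pq$. Hence $(\zeta,\xi)$ is $(p,0)$ or $(0,q)$, and the other pair occurs at the second period.

*Clauses.* Each clause has a period with target $3p$. One more period, the *sink*, has target $p(q\nu-\mu)$. Two wires of each true group end at the two clauses containing the positive literal. Two wires of each false group end at the two clauses containing the negative literal. All other output wires end at the sink. Finally, each clause period is joined to the sink by two *slack wires* of capacity $p$.

The targets sum to the total capacity of the wires. So the demand never exceeds the total capacity, and the instance is feasible.

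Suppose that (18) holds at all periods. Three wires start up at each clause period, and at most two of them are slack wires. The sent groups therefore define a satisfying assignment. Conversely, a satisfying assignment sends between one and three output wires to each clause, and slack wires bring this number to three. The number of wires starting at the sink is then $q\nu+2\mu-3\mu$, as required. The minimum is thus zero if and only if the formula is satisfiable.

*Size.* Use periods $2,\dots,\mu+2$ for the clauses and the sink. Choose the positions $a>\mu+2$ greedily, so that the sets $\{a,a+1,a+g,a+g+1\}$ are pairwise disjoint. In Case 2, take $g=1$ and use $a$ and $a+1$ as private periods. Each chosen position excludes at most nine values, so the horizon

$$T=g+\mu+9\nu+3\tag{19}$$

suffices. The types used are fixed, so the size of the instance and all its numbers are polynomially bounded. □

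By Karp and Papadimitriou (1982), it follows that in the hard cases the polytopes have no complete description by a class of inequalities belonging to NP, unless NP = coNP.

We finally ask how far the horizon may exceed the minimum times.

**Theorem 10.** *Consider the minimization of a nonnegative linear function over $\mathcal P$ for units of equal capacity.*

(i) *For fixed $k$, the problem is polynomial if every unit is fast or satisfies $T\le\min(L^i,\ell^i)+1+k$.*

(ii) *For every fixed $\epsilon>0$, it is strongly NP-hard when all minimum times have a common value $L$ and $T\le L+L^\epsilon$.*

*Proof* (i): Consecutive switches of a non-fast unit are at least $T-1-k$ periods apart. If its schedule has two or more switches, they all lie in $[2,k+1]\cup[T-k+1,T]$. There are at most $2^{2k+1}$ such schedules $\tau$. Enumerate the numbers $n_\tau$ of non-fast units following each of them.

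For each choice, write (6)–(9) with the non-fast units as $\mathcal N_s$, and make the following changes. For each such $\tau$ that is feasible for unit $i$, add a column $y^i_\tau\ge0$. It appears in the row of unit $i$ and in a new row $\sum_iy^i_\tau=n_\tau$. Subtract from $d_t$ the number of these units that are up at time $t$, and replace $|\mathcal N_s|$ by $|\mathcal N_s|-\sum_\tau n_\tau$ in (9). The proof of Lemma 2 shows that this system models the plans with the chosen numbers $n_\tau$. Each column still has two nonzero entries, so Theorem 1 applies.

(ii): Use Case 1 of the previous reduction with $L=\ell=g=(\mu+9\nu+3)^{\lceil1/\epsilon\rceil}$. The instance has polynomial size, and (19) gives $T\le L+L^\epsilon$. □

## 7 Conclusion

For slow and fast units of equal capacity, the coupling of minimum times with the demand is a matching structure. Parity inequalities capture it completely, up to taking the dominant in the start-up variables of fast units. For slow units and a full-dimensional polytope, two counting conditions identify all nontrivial facets. Every other set of unit types makes linear optimization strongly NP-hard, so the classification by types is complete unless P = NP.

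These results concern the polytope in the variables $(x,u)$. They do not describe the convex hull with production variables, and the hardness proofs use time-dependent costs. A classification for time-invariant costs remains to be found.

We have not carried out computational experiments. For instances with different capacities, parity inequalities are valid and can be separated exactly once a unit subset and its up-set inequalities are chosen. A natural next step is to combine Theorem 7 with the subset heuristics of Bendotti et al (2018) in a Branch & Cut algorithm. For equal capacities, Theorem 2 also gives a polynomial pricing algorithm for decompositions into time intervals on which all units are slow.

## References

Albers S (2019) On energy conservation in data centers. ACM Transactions on Parallel Computing 6(3)

Bendotti P, Fouilhoux P, Rottner C (2018) The min-up/min-down unit commitment polytope. Journal of Combinatorial Optimization 36

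Bendotti P, Fouilhoux P, Rottner C (2019) On the complexity of the unit commitment problem. Annals of Operations Research 274

Berman P, Karpinski M, Scott AD (2003) Approximation hardness of short symmetric instances of MAX-3SAT. Electronic Colloquium on Computational Complexity, TR03-049

Caprara A, Fischetti M (1996) $\{0,\frac12\}$-Chvátal-Gomory cuts. Mathematical Programming 74

Ebenlendr T, Krčál M, Sgall J (2014) Graph balancing: a special case of scheduling unrelated parallel machines. Algorithmica 68

Edmonds J, Johnson EL (1970) Matching: a well-solved class of integer linear programs. In: Combinatorial Structures and Their Applications, Gordon and Breach

Elgersma MB, Aardal KI, de Weerdt MM, Morales-España G (2026) Tight formulations for unit commitment with different levels of details – Part I: models and theoretical insights. arXiv:2607.07421

Folwarczný L, Sgall J (2017) General caching is hard: even with small pages. Algorithmica 79

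Gentile C, Morales-España G, Ramos A (2017) A tight MIP formulation of the unit commitment problem with start-up and shut-down constraints. EURO Journal on Computational Optimization 5

Guan Y, Pan K, Zhou K (2018) Polynomial time algorithms and extended formulations for unit commitment problems. IISE Transactions 50

Karp RM, Papadimitriou CH (1982) On linear characterizations of combinatorial optimization problems. SIAM Journal on Computing 11

Knueven B, Ostrowski J, Watson JP (2018) Exploiting identical generators in unit commitment. IEEE Transactions on Power Systems 33

Lee J, Leung J, Margot F (2004) Min-up/min-down polytopes. Discrete Optimization 1:77–85

Padberg MW, Rao MR (1982) Odd minimum cut-sets and $b$-matchings. Mathematics of Operations Research 7

Pan K, Guan Y (2017) Convex hulls for the unit commitment polytope. arXiv:1701.08943

Rajan D, Takriti S (2005) Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628

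Rothvoss T (2017) The matching polytope has exponential extension complexity. Journal of the ACM 64(6)

Schrijver A (2003) Combinatorial Optimization: Polyhedra and Efficiency. Springer

Tian B, Pan K, Li CL (2026) A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058

Veinott AF, Wagner HM (1962) Optimal capacity scheduling – I. Operations Research 10
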